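# Adaptive Efficiency in Semiparametric Structural Models with Parameter-Dependent Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirano and Porter (2003) proved that Bayes estimators are locally asymptotically minmax in parametric models whose density jumps at a boundary depending on parameters and covariates. We show that the boundary parameters can be estimated equally well with no model for the density. We allow unknown heteroskedasticity, and a density of order $t^{\kappa-1}$ at distance $t$ from the boundary for an unknown $\kappa\in(0,2)$. A jump is the case $\kappa=1$. One explicit quasi-Bayes estimator attains the exact parametric risk bound, jointly with any regular parameters, and its credible intervals have correct limiting coverage. For $\kappa\le1$ the power approximation may hold at an arbitrary unknown rate. For $1<\kappa<2$ any known rate suffices, and with no known rate adaptation is impossible.

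## 1 Introduction

This paper asks how much of a parametric specification is needed for efficient estimation when the support of an outcome $y$ is bounded by a function $g(x,\theta)$ of covariates and parameters. Such boundaries occur in models of auctions, job search and production.

The benchmark is Theorem 3 of Hirano and Porter (2003), henceforth HP. It shows that Bayes estimators of $\theta$, and of a regular parameter $\gamma$, attain the local asymptotic minmax bound. Chernozhukov and Hong (2004) develop likelihood inference in the same setting and allow two-sided jumps. Both papers require a correctly specified parametric density that jumps at the boundary.

We remove both requirements for one-sided boundaries. The density of $y-g(x,\theta)$ need only behave like $\kappa\lambda(x)t^{\kappa-1}$ as $t\downarrow0$. The exponent $\kappa\in(0,2)$, the function $\lambda$, the covariate distribution and the rest of the density are all unknown. In particular, the convergence rate $n^{-1/\kappa}$ is unknown. We impose no smoothness on $\lambda$.

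Our estimator is the Bayes rule for a gamma likelihood fitted to the observations nearest the boundary. Its risk converges to the parametric bound for HP's class of loss functions, locally uniformly in $\theta$, $\kappa$ and $\lambda$. When $\kappa=1$, this is HP's bound. We also show that $\kappa=1$ is exactly the threshold above which adaptation requires information about the accuracy of the power approximation.

Several earlier results are close to ours. Without covariates, Ibragimov and Hasminskii (1981, Chapters V and VI) treat known densities with jumps and power singularities. Janssen and Reiss (1988) and Marohn (1991) show that the lowest order statistics are asymptotically sufficient for location when $\kappa<2$. Hall (1982) estimates an endpoint from a likelihood for extreme observations, and Hall and Wang (2005) modify endpoint likelihoods by a prior. Kleijn and Knapik (2013) obtain efficient semiparametric posterior limits for a scalar parameter when $\kappa=1$.

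With covariates, Smith (1994) and Knight (2001) derive Poisson limits for linear programming estimators, which attain the rate but in general not the bound. Meister and Reiß (2013) prove equivalence with a Poisson experiment when the error density is known. Liu, Yang, and Zhang (2022) give a quasi-Bayes frontier estimator that is optimal among rules based on a fixed collection of extreme quantiles. Jirak, Meister, and Reiß (2014) obtain adaptive rates in nonparametric regression, and Wang and Gao (2026) do so for symmetric location. To our knowledge, the exact parametric bound has not previously been attained in regression with an unknown conditional density. Our result is a nonregular counterpart of adaptation in the sense of Bickel (1982).

Section 2 motivates the estimator in a location model. Section 3 describes the limit experiment and the risk bound. Section 4 gives the assumptions, the main theorem and its converse, and Section 5 concludes. Proofs are in the appendices.

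## 2 Location Model

This section is only motivation. Let $y_i=\theta+\varepsilon_i$, where $\varepsilon_i>0$ has density close to $\kappa\lambda t^{\kappa-1}$ near zero. Put $a_n=(n\lambda)^{-1/\kappa}$.

For $\kappa=1$, the sample minimum $\bar\theta$ has mean squared error about $2a_n^2$, while the Bayes estimator achieves $a_n^2$ by a bias correction. For $\kappa\neq1$ the limiting likelihood involves all the low order statistics, not only the minimum.

Let $\bar\theta+\tau$ be the $k$th smallest observation. The observations up to this point are roughly a Poisson process, with likelihood proportional to
$$\prod_{y_i\le\bar\theta+\tau}(y_i-\theta)^{\kappa-1}\cdot\exp\{-n\lambda(\tau+\bar\theta-\theta)^\kappa\}.$$
Linearize the exponent in $\theta$ and substitute $n\lambda\tau^\kappa\approx k$. The result is the likelihood of $k$ gamma errors with shape $\kappa$ and mean $\tau$, and $\lambda$ has disappeared.

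In units of $a_n$, the linear term has slope of order $k^{1-1/\kappa}$. A relative sampling error $k^{-1/2}$ in this slope is negligible precisely when $\kappa<2$. A relative bias that merely tends to zero is negligible when $\kappa\le1$. These two thresholds reappear in the general results.

## 3 Limit Experiment for Regression Models with an Unknown Density

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^m\times\mathbb R$ with
$$y_i=g(x_i,\theta)+\varepsilon_i,\qquad \varepsilon_i>0,\qquad\theta\in\Theta\subset\mathbb R^p .$$
The function $g$ is known. We localize around a value $\theta_0$ and a covariate distribution $P_x$. The pair $(x,\varepsilon)$ has an unknown density $f$ with respect to $P_x\times$ Lebesgue measure, and $f(x,t)\approx\kappa\lambda(x)t^{\kappa-1}$ for small $t$. Precise assumptions are in Section 4.

We may also wish to estimate a regular parameter $\gamma\in\mathbb R^d$, with asymptotic variance $\Sigma$. It could be HP's shape parameter or a moment of $(x,\varepsilon)$. The case $d=0$ is allowed.

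For real $s$ and $a$, let $s_+^a$ equal $s^a$ if $s>0$ and $0$ otherwise, and let $s_-^a=(-s)_+^a$. Define
$$z=z(x)=\nabla_\theta g(x,\theta_0),\quad \Lambda(dx)=\frac{\lambda(x)P_x(dx)}{\int\lambda\,dP_x},\quad \bar z=\int z\,d\Lambda,\quad a_n=\Big(n\int\lambda\,dP_x\Big)^{-1/\kappa}.$$

### 3.1 The Poisson Shift Experiment

The limit experiment has parameter $h=(u,v)\in\mathbb R^{p+d}$. It consists of a normal vector $S\sim \mathcal N(v,\Sigma)$ and an independent Poisson process $N=\{(x_j,t_j)\}$ with mean measure
$$\Lambda(dx)\,\kappa\,(t-z(x)'u)_+^{\kappa-1}dt .$$
Under $h=0$, Appendix A shows that the likelihood ratio of $N$ is
$$Z(u)=\lim_{M\to\infty}Z_M(u),\qquad Z_M(u)=e^{\kappa M^{\kappa-1}\bar z'u}\prod_{t_j\le M}\Big(1-\frac{z(x_j)'u}{t_j}\Big)_+^{\kappa-1}.\tag{1}$$

The flat-prior posterior $\Pi$ is the product of $Z(u)du/\int Z$ and $\mathcal N(S,\Sigma)$. For a loss function $l$, define, under $h=0$,
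$$\xi=\arg\min_s\int l(s-h)\,\Pi(dh),\qquad \rho=E\,l(\xi).\tag{2}$$

When $\kappa=1$, we have $Z(u)=e^{\bar z'u}\mathbf 1\{t_j>z(x_j)'u\text{ for all }j\}$. If $\Sigma$ is the inverse information for $\gamma$, the experiment then has the likelihood ratio process of HP's Theorem 2, with $u$ measured in units of $a_n$ instead of $1/n$. So $\xi$ is the limit of their Bayes estimator and $\rho$ is their bound.

### 3.2 The Risk Bound

A *local family* is a collection of laws $P_{n,h}$ for $(x,y)$, with jointly measurable densities $q_{n,h}$ and parameters $(\theta_0+a_nu,\gamma_0+v/\sqrt n)$, that has the following properties. The density $q_{n,0}=q_0$ does not depend on $n$. For each $h$, Assumption 2 below holds with $\kappa_n=\kappa$ and the same $\lambda$. Finally, there is a score $\dot\ell$, with mean zero and variance $\Sigma^{-1}$ under $q_0$, such that for each $h$
$$\lim_{M\to\infty}\limsup_{n\to\infty}\int_{y>g(x,\theta_0)+Ma_n}\Big[\sqrt n\big(\sqrt{q_{n,h}}-\sqrt{q_0}\big)-\tfrac12v'\dot\ell\sqrt{q_0}\Big]^2dy\,dP_x=0.\tag{3}$$

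Condition (3) says that observations away from the boundary are regular in $\gamma$ and uninformative about $u$. For example, let $d=0$ and let $f$ be completely known, with
$$\iint_{t>\delta}(\partial_t\sqrt f)^2\,dt\,dP_x=O(\delta^{\kappa-2})\quad\text{as }\delta\downarrow0.\tag{4}$$
By the Cauchy–Schwarz inequality, the integral in (3) is then $O(na_n^2(Ma_n)^{\kappa-2})=O(M^{\kappa-2})$.

Write $\operatorname{avg}_H$ for the Lebesgue average over $|h|\le H$.

**Theorem 1** *Under Assumptions 1 and 5, every local family satisfies*
$$\liminf_{H\to\infty}\,\liminf_{n\to\infty}\,\inf_{(\tilde\theta,\tilde\gamma)}\operatorname{avg}_HE_{n,h}\,l\Big(\frac{\tilde\theta-\theta_0}{a_n}-u,\ \sqrt n(\tilde\gamma-\gamma_0)-v\Big)\ge\rho ,$$
*where the infimum is over all estimators, including those that use knowledge of the family.*

In particular, $\rho$ is a lower bound for the local asymptotic minmax risk.

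## 4 Asymptotic Properties of the Quasi-Bayes Estimator

We start from the programming estimator of Aigner and Chu (1968),
$$\bar\theta\in\arg\max\Big\{\sum_ig(x_i,\theta):\ \theta\in\Theta,\ g(x_i,\theta)\le y_i\text{ for all }i\Big\}.$$
Let $r_{(1)}\le\dots\le r_{(n)}$ be its ordered residuals. Choose an integer $k=k_n$, and let $I$ index the $k$ smallest residuals. Set
$$\tau=r_{(k)},\qquad\hat\kappa=\frac{\log k}{\log(r_{(k^2)}/r_{(k)})},\qquad\hat a=\frac{r_{(k)}^2}{r_{(k^2)}},\qquad R=e^{\sqrt{\log k}} .$$
The exponent estimate is a quantile ratio in the manner of Pickands (1975). Our working likelihood is a gamma frontier likelihood, as in Greene (1980), but restricted to $I$:
$$L(\theta)=\prod_{i\in I}\big(y_i-g(x_i,\theta)\big)_+^{\hat\kappa-1}\exp\big\{-\hat\kappa\,(y_i-g(x_i,\theta))/\tau\big\}.$$

Under the *quasi-posterior*, $\theta$ has density proportional to $L$ on $\mathcal B=\{\theta\in\Theta:|\theta-\bar\theta|\le R\hat a\}$. Independently, $\gamma\sim\mathcal N(\bar\gamma,\hat\Sigma/n)$, with $\bar\gamma$ and $\hat\Sigma$ as in Assumption 4. The estimator $(\hat\theta,\hat\gamma)$ minimizes the quasi-posterior expectation of
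$$l\big((\hat\theta-\theta)/\hat a,\ \sqrt n(\hat\gamma-\gamma)\big)\tag{5}$$
over $\hat\theta\in\mathcal B$ and $|\hat\gamma-\bar\gamma|\le R/\sqrt n$. Optimizers are chosen measurably. If any step is undefined, we report $(\bar\theta,\bar\gamma)$.

We state the assumptions for a sequence of laws $P_n$ with parameters $(\theta_n,f_n,\gamma_n)$.

**Assumption 1** *$\Theta$ is compact and convex, with $\theta_0$ in its interior. The gradient $\nabla_\theta g(x,\theta)$ is bounded, and is continuous in $\theta$ uniformly in $x$. The matrix $\int zz'dP_x$ is nonsingular, and $P_x\{g(x,\theta)\ne g(x,\theta_0)\}>0$ for $\theta\ne\theta_0$.*

**Assumption 2** *$\theta_n\to\theta_0$, and the law of $x$ tends to $P_x$ in total variation. There are $\kappa_n\to\kappa\in(0,2)$ and nonnegative $\lambda_n\to\lambda$ in $L^1(P_x)$, with $\lambda>0$ almost surely, such that*
$$\int\Big|\frac{f_n(x,t)}{\kappa_nt^{\kappa_n-1}}-\lambda_n(x)\Big|\,dP_x\le\omega(t)\qquad(t>0).$$
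*Here $\omega$ is a nondecreasing function with values in $[0,\infty]$ and $\omega(0+)=0$.*

Along such a sequence we put $a_n=(n\int\lambda\,dP_x)^{-1/\kappa_n}$.

**Assumption 3** *$k\to\infty$ and $k^2/n\to0$. Either $\kappa_n\le1$ for all $n$, or $\sqrt k\,\omega(k/\sqrt n)$ is bounded.*

The single choice $k=\lceil\log n\rceil$ covers every $\omega$ when $\kappa_n\le1$. For general $\kappa<2$ it covers every $\omega(t)=O(|\log t|^{-1/2})$, hence every power of $t$. For any other given $\omega$, a sufficiently slowly growing $k$ works.

The next assumption is vacuous when $d=0$.

**Assumption 4** *$\sqrt n(\bar\gamma-\gamma_n)$ has bounded moments of each order and equals $n^{-1/2}\sum_i\psi_n(x_i,y_i)+o_p(1)$. Here $E\psi_n=0$, $|\psi_n|^2$ is uniformly integrable, and $\operatorname{Var}\psi_n\to\Sigma>0$. The covariance estimate $\hat\Sigma$ is bounded by a constant and tends to $\Sigma$ in probability.*

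**Example: Frontier with Unspecified Inefficiency.** Let $g=x'\theta$, with $x$ bounded and $Exx'$ nonsingular. Suppose that, unknown to the analyst, $\varepsilon$ given $x$ is gamma or Weibull with shape $\kappa<2$. Its scale may be any measurable function of $x$ bounded away from zero and infinity. Then (4) holds, and Assumption 2 holds with $\omega(t)=Ct^{\min(1,\kappa)}$.

Let $\gamma=Ee^{-\varepsilon}$ be mean efficiency. Take $\bar\gamma$ and $\hat\Sigma$ to be the sample mean and variance of the $e^{-r_{(i)}}$. Assumption 4 follows from Lemma 7 below, because $\sqrt n\,a_n\to0$. Moving the boundary and multiplying $f$ by $1+v(e^{-t}-\gamma_0)/(\Sigma\sqrt n)$ gives a local family.

Our conditions on the loss are those of HP.

**Assumption 5** *$l\ge0$ is continuous and not identically zero, $l(0)=0$, and $l(h)\le C(1+|h|^b)$ for some $C,b$. For some $\eta\in(0,1]$ and all large $H$,*
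$$\sup_{|h|\le H^\eta}l(h)\le\inf_{|h|\ge H}l(h).$$
*The minimum in (2) is almost surely attained at a unique point.*

We can now state the main result.

**Theorem 2** *Under Assumptions 1–5, let*
$$\xi_n=\big(a_n^{-1}(\hat\theta-\theta_n),\ \sqrt n(\hat\gamma-\gamma_n)\big).$$

*(a) $\xi_n\rightsquigarrow\xi$ and $E\,l(\xi_n)\to\rho<\infty$. Thus the estimator attains the bound of Theorem 1.*

*(b) For each nonzero $w\in\mathbb R^p$ and $\alpha\in(0,1)$, the probability that $w'\theta_n$ is at most the quasi-posterior $\alpha$-quantile of $w'\theta$ tends to $\alpha$.*

**Remarks.** Since the sequence $P_n$ is arbitrary, convergence is uniform over any shrinking neighborhoods all of whose sequences satisfy the assumptions. With $d=0$, the theorem says that knowing $f$ has no first-order value when (4) holds.

To match HP's normalization when $\kappa_n=1$, replace $\hat a$ by $1/n$ in (5). The proof is unchanged, since the constant $na_n$ can be absorbed into $l$. This gives the limit law and risk of their Theorem 3 without their likelihood for $\theta$. For $\gamma$, an efficient $\bar\gamma$ must be supplied.

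Assumption 1 asks more of $g$ than HP do. The gradient conditions are uniform in $x$, and the boundary alone must identify $\theta$. The latter is unavoidable when $f$ is unrestricted.

It remains to ask whether some restriction on $\omega$ is needed when $\kappa>1$. It is, for every estimator. Take the location model with $\Theta=[-1,1]$, $d=0$ and $l(u)=u^2$. Let $\mathcal F$ consist of the positive $C^1$ densities on $(0,\infty)$ that satisfy (4) and $f(t)/(\kappa t^{\kappa-1})\to1$ as $t\downarrow0$. Let $\mathcal F_0\subset\mathcal F$ consist of those equal to $\kappa t^{\kappa-1}$ near zero.

**Theorem 3** *Fix $\kappa\in(1,2)$. Suppose that estimators $\tilde\theta_n$ satisfy*
$$\limsup_n\ n^{2/\kappa}E_{\theta_n,f}(\tilde\theta_n-\theta_n)^2\le\rho$$
*for every $f\in\mathcal F_0$ and every $\theta_n\to0$. Then this upper limit is infinite for some $f\in\mathcal F$ and some $\theta_n\to0$.*

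So efficiency throughout $\mathcal F_0$ forces a loss of the *rate* somewhere in $\mathcal F$, even if $\kappa$ is known. By contrast, $\bar\theta$ attains the rate at every $f\in\mathcal F$.

## 5 Conclusion

Efficient estimation of a parametric support boundary requires neither a parametric density nor a jump at the boundary. A gamma quasi-posterior based on the smallest residuals attains the parametric bound for every $\kappa\in(0,2)$ and gives valid intervals. A known bound on the error of the power approximation is needed exactly when $\kappa>1$. We have not treated $\kappa\ge2$, where the Poisson experiment degenerates, or exponents that vary with the covariates.

## A Poisson Shift Model

Let $B\ge1$ bound $|\nabla_\theta g|$. The letters $c,C$ denote positive constants that may change between occurrences.

Since $\Lambda$ and $P_x$ are equivalent, $\int|z'u|^\kappa d\Lambda\ge2c_0|u|^\kappa$ for some $c_0>0$. Hence the two closed cones
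$$\mathcal C_\pm=\Big\{u:\int(z'u)_\pm^\kappa\,d\Lambda\ge c_0|u|^\kappa\Big\}$$
cover $\mathbb R^p$. Likelihoods will have small means on $\mathcal C_-$, and will be cut off by the support constraint on $\mathcal C_+$.

**Lemma 4** *Under $h=0$, almost surely, the limit (1) exists for all $u$, is positive near $0$, and satisfies $\int(1+|u|^b)Z(u)du<\infty$ for all $b>0$. It is the density of the absolutely continuous part of the law of $N$ under $u$, and*
$$EZ(u)=\exp\Big\{-\int(z'u)_-^\kappa\,d\Lambda\Big\}.\tag{6}$$

PROOF: Since $\kappa<2$, we have $\sum_{t_j>1}t_j^{-2}<\infty$, and
$$V_M=\sum_{1<t_j\le M}z(x_j)/t_j-\bar z\int_1^M\kappa t^{\kappa-2}dt$$
is an $L^2$-bounded martingale. For $M'>M\ge\max(1,2B|u|)$,
$$Z_{M'}(u)=Z_M(u)\exp\Big\{-(\kappa-1)u'(V_{M'}-V_M)+O\Big(|u|^2\sum_{t_j>M}t_j^{-2}\Big)\Big\}.$$
This gives convergence. It also gives positivity for $B|u|<\min_jt_j$.

The likelihood ratio for the points with $t\le M$ is the product in (1) times $\exp\{-\int[(M-z'u)^\kappa-M^\kappa]d\Lambda\}$. It therefore equals $Z_M(u)e^{O(M^{\kappa-2})}$, and martingale convergence identifies $Z(u)$ as the stated density. Its mean is the probability under $u$ of no point with $t<0$, which is the right side of (6). The factor coming from $M_0<t\le M$ is independent of the rest and has second moment at most $\exp(C|u|^2M_0^{\kappa-2})$. So the ratios are uniformly integrable, and (6) follows.

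Integrability over $\mathcal C_-$ follows from (6). By compactness, there are finitely many sets of positive $\Lambda$-measure such that each unit $w\in\mathcal C_+$ has $z'w\ge c$ on one of them. Each set carries a point of $N$, so $Z$ vanishes on $\mathcal C_+$ outside a bounded set. □

The next lemma is the classical invariance argument of Pitman (1939) and of Hunt and Stein.

**Lemma 5** *(a) For nonnegative measurable $\Phi$, $E\Phi(\Pi)=E\int\Phi(\Pi(\cdot+h))\,\Pi(dh)$.*

*(b) Let $\rho(H,A)$ be the Bayes risk in the limit experiment for loss $l\wedge A$ and the uniform prior on $B_H=\{|h|\le H\}$. Then $\liminf_{A\to\infty}\liminf_{H\to\infty}\rho(H,A)\ge\rho$.*

PROOF: The Hellinger affinity between the laws of $N$ under $u$ and $u'$ is $\exp\{-c_\kappa\int|z'(u-u')|^\kappa d\Lambda\}$, where $c_\kappa<\infty$ because $\kappa<2$. The experiment is thus Hellinger continuous, so it is dominated and has jointly measurable densities. It is invariant under $(x,t)\mapsto(x,t+z'u)$, $S\mapsto S+v$. Hence, under $h_0$, the flat-prior posterior recentered at $h_0$ has the law of $\Pi$.

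Bayes' formula for the uniform prior on $B_H$ now gives
$$E\Phi(\Pi)=\operatorname{avg}_HE\int\Phi(\Pi(\cdot+h))\,\Pi(dh\mid B_H-h_0),$$
$$\rho(H,A)\ge\operatorname{avg}_HE\inf_s\int (l\wedge A)(s-h)\,\Pi(dh\mid B_H-h_0),$$
where the averages are over $h_0$. For $|h_0|\le H-\sqrt H$, conditioning changes $\Pi$ in total variation by at most $\Pi(|h|>\sqrt H)$. Such $h_0$ fill a proportion of $B_H$ tending to one. So for bounded integrands the conditioning disappears as $H\to\infty$. Monotone convergence completes (a).

Applying (a) to $\Phi(\Pi)=l(\xi)$ gives $\rho=E\min_s\Psi(s)$, where $\Psi(s)=\int l(s-h)\Pi(dh)$. For (b) it remains to show that $\inf_s\int(l\wedge A)(s-h)\Pi(dh)$ increases to $\min\Psi$. Take near-minimizers as $A\to\infty$. If a subsequence converges, apply Fatou's lemma. Otherwise they tend to infinity. Assumption 5 gives $l(h)\to\sup l$ as $|h|\to\infty$, so Fatou's lemma bounds the limit below by $\sup l\ge\min\Psi$. □

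## B Proofs of Theorems

We use two standard approximations.

(P) The points of an i.i.d. sample of size $n$ that fall in a set of probability $\pi$ are within total variation distance $n\pi^2$ of a Poisson process with the same mean measure. Poisson processes converge in total variation when their finite mean measures do (Reiss, 1993).

(G) Suppose a family is differentiable in quadratic mean at $0$ with information $\Sigma^{-1}$, and $n'/n\to1$. Then for each $H$ there are Markov kernels that take $\mathcal N(v,\Sigma)$ to within total variation $o(1)$ of the law of $n'$ draws at parameter $v/\sqrt n$, uniformly in $|v|\le H$ (Le Cam, 1986).

**PROOF of Theorem 1:** Fix $H$ and $M$. Call an observation *near* if $(y-g(x,\theta_0))/a_n\le M$, and *far* otherwise. Under $P_{n,h}$, the mean measure of the rescaled near points converges in total variation to that of $N$ on $\{t\le M\}$. This follows from Assumptions 1 and 2 and continuity of translation in $L^1$. By (P), the point processes converge in total variation too.

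Let $q^*_{n,v}$ be the density proportional to $q_0(1+v'\dot\ell/(2\sqrt n))^2$. These densities come from a family that is differentiable in quadratic mean with score $\dot\ell$. By (3),
$$\lim_M\limsup_n\ n\int_{\rm far}\big(\sqrt{q_{n,h}}-\sqrt{q^*_{n,v}}\big)^2=0 .$$
Replace the conditional law of $P_{n,h}$ on the far region by that of $q^*_{n,v}$. The squared $L^2$ distance between the old and new root densities is at most four times the last integral. So the law of the sample changes by an amount that vanishes in total variation as $n\to\infty$ and then $M\to\infty$.

The modified sample can be generated without knowing $h$. Take the near points, and complete them with far points from $n'=n+\lceil\sqrt n\rceil$ independent draws from $q^*_{n,v}$. Only $O_p(1)$ of these draws are near, so there are enough far points with probability tending to one. By (G), the draws can in turn be generated from $S$.

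Thus a Markov kernel applied to $(N,S)$ reproduces the sample, for each $h$, with an error that vanishes in the same iterated limit. By bounded convergence, the lower limit of the Bayes risk for $l\wedge A$ is at least $\rho(H,A)$. Apply Lemma 5(b). □

**PROOF of Theorem 2:** We first control $\bar\theta$, and then bracket the quasi-likelihood between two products of i.i.d. terms. We prove convergence and tail bounds for these products. The final passage to the estimator follows the scheme of Ibragimov and Hasminskii (1981). All statements are for large $n$.

Let $D$ be the diameter of $\Theta$, and put
$$t_i=\frac{\varepsilon_i}{a_n},\qquad\bar u=\frac{\bar\theta-\theta_n}{a_n},\qquad\Delta(x,u)=\frac{g(x,\theta_n+a_nu)-g(x,\theta_n)}{a_n}.$$
Then $|\Delta|\le B|u|$. Since $R=k^{o(1)}$ and $a_nR\to0$, we have $\Delta=z'u+o(|u|)$ uniformly in $x$ and $|u|\le2R$.

Let $\Lambda_n=\lambda_nP_x/\int\lambda\,dP_x$, which tends to $\Lambda$ in total variation. The points $(x_i,t_i)$ have mean measure
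$$\nu_n(dx,dt)=\kappa_nt^{\kappa_n-1}\{\Lambda_n(dx)+\mu_{n,t}(dx)\}\,dt,\qquad\|\mu_{n,t}\|\le C\omega(a_nt),\tag{7}$$
where $\|\cdot\|$ is total variation. Put $\omega_n=\omega(k/\sqrt n)$. Because $\kappa<2$, we have $\omega(a_nt)\le\omega_n$ for $t\le Ck^{2/\kappa_n}$.

By (P), we can construct the sample and $N$ (under $h=0$) on one space so that, for some $M_n\to\infty$, their points with $t\le M_n$ coincide with probability tending to one. We use this coupling throughout.

**Lemma 6** *Let $\mathcal K$ be a set of bounded measurable functions, compact in the supremum norm, with $P_x(\phi>0)>0$ for each $\phi\in\mathcal K$. There are $c,C$ with the following property for $0<r\le D/a_n$. Outside an event of probability at most $Ce^{-cr^{\kappa_n}}$, every $\phi$ within distance $c$ of $\mathcal K$ has an index $i$ with $t_i<r\min\{1,\phi(x_i)\}$.*

PROOF: Cover $\mathcal K$ by finitely many balls with centers $\phi_j$ and radii $c_j\le1$ such that $A_j=\{\phi_j>3c_j\}$ has positive probability. For $c'\le\min c_j$, every $\phi$ within $c'$ of $\mathcal K$ is at least $c'$ on some $A_j$. By (7), if $c'$ is small,
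$$\nu_n(A_j\times(0,c'r))\ge(c'r)^{\kappa_n}\{\Lambda_n(A_j)-C\omega(c'D)\}\ge cr^{\kappa_n}.$$
Each of these finitely many sets is therefore empty of sample points with probability at most $e^{-cr^{\kappa_n}}$. □

**Lemma 7** *$P(|\bar u|\ge r)\le Ce^{-cr^{\kappa_n}}$ for all $r>0$.*

PROOF: We may assume $r\le D/a_n$. Consider the functions
$$\int_0^1\nabla_\theta g(\cdot,\theta+\sigma sw)'w\,d\sigma,\qquad|\theta-\theta_0|\le\delta,\quad |w|=1,\quad s\ge0,\quad \theta+sw\in\Theta .$$
They form a compact set in the supremum norm. None of those with $\theta=\theta_0$ vanishes almost surely. So for small $\delta$, all satisfy $\int|\phi|dP_x\ge3c_1$ for some $c_1>0$.

If $|\bar u|\ge r$, then $\phi=\Delta(\cdot,\bar u)/|\bar u|$ belongs to this set. Its sample mean is nonnegative, because $\theta_n$ is feasible. By Hoeffding's inequality and a finite cover, $\int\phi\,dP_x\ge-c_1$ except with probability $Ce^{-cn}$. The members of the set with this property form a compact set on which $\int\phi_+dP_x\ge c_1$, so Lemma 6 applies. Outside its exceptional event, some $i$ has $t_i<r\phi(x_i)\le\Delta(x_i,\bar u)$, contradicting feasibility of $\bar\theta$. Finally, $r^{\kappa_n}\le Cn$. □

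Define $T$ and $T^*$ by $\nu_n(t\le T)=k$ and $\nu_n(t\le T^*)=k^2$. By (7),
$$T=(k/\|\Lambda_n\|)^{1/\kappa_n}(1+O(\omega_n)),\qquad T^*=(k^2/\|\Lambda_n\|)^{1/\kappa_n}(1+O(\omega_n)).\tag{8}$$
Fix $\beta$ with $\max(0,1-1/\kappa)<\beta<1/2$. Put $e_n=k^{-\beta}$ and $\zeta_n=e_n+\omega_n$. Then
$$ke_nR/T\to0,\qquad R/(e_nT)\to0,\qquad\zeta_n\max(1,T^{\kappa_n-1})\to0.\tag{9}$$
The last relation uses Assumption 3.

For an exponent $\kappa'$, define
$$F(x,t;u)=\big(1-\Delta(x,u)/t\big)_+^{\kappa'-1}e^{\kappa'\Delta(x,u)/T}.$$
Let $Z_n^\pm(u)=\prod_{t_i\le T}F(x_i,t_i;u)$ for the two nonrandom exponents $\kappa'=\kappa_n\pm C_0\zeta_n/\log k$, where $C_0$ is a large constant.

**Lemma 8** *There are events $G_n$, with $P(G_n^c)=o(k^{-j})$ for every $j$, on which the following hold uniformly. The ratio $\hat a/a_n$ tends to one. The set $(\mathcal B-\theta_n)/a_n$ contains $\{|u|\le R/2\}$ and lies in $\{|u|\le2R\}$. For $|u|\le2R$,*
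$$e^{-o(1)}\min_\pm Z_n^\pm(u)\le\frac{L(\theta_n+a_nu)}{L(\theta_n)}\le e^{o(1)}\max_\pm Z_n^\pm(u).$$

PROOF: Let $G_n$ be the event that
$$|\bar u|\le R/4,\quad\Big|\frac{t_{(k)}}T-1\Big|\le e_n,\quad\Big|\frac{t_{(k^2)}}{T^*}-1\Big|\le e_n,\quad\#\Big\{i:\Big|\frac{t_i}T-1\Big|\le3e_n\Big\}\le Cke_n .$$
By (7), multiplying $T$ by $1\pm e_n$ changes the expected count below it by an amount of exact order $ke_n$. The same holds for $T^*$, with $k^2$ in place of $k$. Bernstein's inequality and Lemma 7 give
$$P(G_n^c)\le C\exp(-ck^{1-2\beta})+C\exp(-cR^{\kappa_n}),$$
which is $o(k^{-j})$ for every $j$.

On $G_n$, each residual divided by $a_n$ is within $BR=o(e_nT)$ of $t_i$. Hence $r_{(k)}/(a_nT)$ and $r_{(k^2)}/(a_nT^*)$ are within $2e_n$ of one. With (8), this yields $\hat a/a_n\to1$ and $|\hat\kappa-\kappa_n|\le C_0\zeta_n/\log k$. The claim about $\mathcal B$ follows.

The ratio $L(\theta_n+a_nu)/L(\theta_n)$ equals
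$$\prod_{i\in I}\big(1-\Delta(x_i,u)/t_i\big)_+^{\hat\kappa-1}e^{\hat\kappa\Delta(x_i,u)a_n/\tau}.$$
The sets $I$ and $\{i:t_i\le T\}$ differ only at indices with $|t_i/T-1|\le3e_n$. Each such index contributes a factor $e^{O(R/T)}$. So replacing $I$ by $\{i:t_i\le T\}$, and then $\tau/a_n$ by $T$, multiplies the product by $e^{O(ke_nR/T)}=e^{o(1)}$. The resulting product is monotone in $\hat\kappa$, so it lies between $Z_n^-(u)$ and $Z_n^+(u)$. □

We next estimate the contribution of points away from the boundary. Let $|u|\le2R$, $0<M\le R^2$ and $M\ge2B|u|$. Write $\int_M$ for integration against $\nu_n$ over $M<t\le T$, and put
$$J=\Delta\cdot\{\kappa'/T-(\kappa'-1)/t\}.$$
On this region $|\Delta/t|\le1/2$, so Taylor expansion gives
$$\int_M\big\{|\log F-J|+|F-1-J|+(\log F)^2\big\}\le C\int_M|u|^2t^{-2}\le C|u|^2M^{\kappa_n-2}.\tag{10}$$
We claim that, uniformly in these $u$ and $M$,
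$$\int_MJ=\kappa_nM^{\kappa_n-1}\int\Delta\,d\Lambda_n+o\big(|u|(1+M)^{\kappa_n}/M\big).\tag{11}$$

To see this, let $W=\max(M^{\kappa_n-1},T^{\kappa_n-1})$. Replacing $\kappa'$ by $\kappa_n$ in $J$ changes the integral by at most
$$C|u|\,|\kappa'-\kappa_n|\,W\log(T/M)\le C|u|\zeta_nW\{1+\log_+(1/M)\}.$$
Dropping $\mu_{n,t}$ from (7) then changes it by at most
$$C|u|\omega_n\Big\{T^{\kappa_n-1}+|\kappa_n-1|\int_M^Tt^{\kappa_n-2}dt\Big\}\le C|u|\omega_nW.$$
What remains is exactly $\kappa_nM^{\kappa_n-1}(1-M/T)\int\Delta\,d\Lambda_n$. If $\kappa_n\le1$, then $W=M^{\kappa_n-1}$ and $\zeta_n\to0$. If $\kappa_n>1$, then $\zeta_nW\to0$ by (9). In both cases (11) follows.

**Lemma 9** *Uniformly in $|u|\le2R$,*
$$EZ_n^\pm(u)\le\exp\Big\{-\int\Delta_-^{\kappa_n}\,d\Lambda_n+o\big((1+|u|)^{\kappa_n}\big)\Big\}.$$

PROOF: By independence, $EZ_n^\pm(u)\le\exp\int_{t\le T}(F-1)\,d\nu_n$. Split this integral at $M=A(1+|u|)$, for a fixed $A\ge2B$.

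For $t\le M$, the exponential factor in $F$ is $1+o(1)$. Also, uniformly in $|a|\le1/2$,
$$\kappa_n\int_0^1(s-a)_+^{\kappa'-1}s^{\kappa_n-\kappa'}ds=(1-a)^{\kappa_n}-a_-^{\kappa_n}+o(1).$$
Indeed, this is exact at $\kappa'=\kappa_n$, and Hölder's inequality bounds the derivative in $\kappa'$ uniformly near that value. Taking $t=Ms$ and $a=\Delta/M$, and using (7),
$$\begin{aligned}\int_{t\le M}(F-1)\,d\nu_n&=\int\{(M-\Delta)^{\kappa_n}-M^{\kappa_n}-\Delta_-^{\kappa_n}\}d\Lambda_n+o(M^{\kappa_n})\\&=-\kappa_nM^{\kappa_n-1}\!\int\Delta\,d\Lambda_n-\int\Delta_-^{\kappa_n}d\Lambda_n+O(|u|^2M^{\kappa_n-2})+o(M^{\kappa_n}).\end{aligned}$$
By (10) and (11), the integral over $M<t\le T$ cancels the first term, with errors of the same orders. The total error is at most $\{CA^{\kappa_n-2}+o(1)\}(1+|u|)^{\kappa_n}$, where $C$ does not depend on $A$. Since $A$ is arbitrary, the lemma follows. □

On $G_n$, let $Z_n(u)=\mathbf 1\{\theta_n+a_nu\in\mathcal B\}L(\theta_n+a_nu)/L(\theta_n)$. Off $G_n$, let $Z_n=0$.

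**Lemma 10** *For $r\ge1$ and $0<\delta<c$:*

*(a) $P\big(\int_{|u|>r}(1+|u|^b)Z_n\,du>Ce^{-cr^{\kappa_n}}\big)\le Ce^{-cr^{\kappa_n}}$.*

*(b) $P\big(G_n,\ \int_{|u|\le\delta}Z_n\,du<c\delta^p\big)\le C\delta^c$.*

*(c) $\int(1+|u|^b)|Z_n-Z|\,du\to0$ in probability.*

PROOF: (a) We may assume $r\le2R$. On $\mathcal C_-$, Lemmas 8 and 9 give $EZ_n(u)\le Ce^{-c|u|^{\kappa_n}}$. Integrate and apply Markov's inequality.

For $\mathcal C_+$, apply Lemma 6 to $\mathcal K=\{z'w:w\in\mathcal C_+,|w|=1\}$. Outside the exceptional event, every $u\in\mathcal C_+$ with $r<|u|\le2R$ has an index $i$ with $t_i<r<T$ and $t_i<\Delta(x_i,u)$. So $Z_n(u)=0$ for all such $u$.

(b) Take $M=\sqrt\delta$, and put $Y^\pm(u)=\sum_{M<t_i\le T}\log F(x_i,t_i;u)$. This sum has mean $\int_M\log F$ and variance at most $\int_M(\log F)^2$. By (10) and (11), $E|Y^\pm(u)|\le C\sqrt\delta$ for $|u|\le\delta$.

Except with probability $CM^{\kappa_n}$, all $t_i$ exceed $M$. On $G_n$ we then have $Z_n\ge\frac12\exp(-|Y^+|-|Y^-|)$ for $|u|\le\delta$. The average of $|Y^+|+|Y^-|$ over this ball exceeds one with probability at most $C\sqrt\delta$. Jensen's inequality gives (b).

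(c) Fix $u$ and a large $M$, and define $Y^\pm(u)$ as above with this $M$. Almost surely no point of $N$ has $t_j=z(x_j)'u$. So by the coupling,
$$e^{\kappa M^{\kappa-1}\bar z'u}\prod_{t_i\le M}F(x_i,t_i;u)\to Z_M(u)\quad\text{in probability}.$$
By (10) and (11),
$$\limsup_nE\{Y^\pm(u)-\kappa M^{\kappa-1}\bar z'u\}^2\le C_uM^{\kappa-2}.$$
Letting $M\to\infty$ shows that $Z_n^\pm(u)\to Z(u)$ in probability.

Lemma 9 and (6) give $\limsup EZ_n^\pm(u)\le EZ(u)$. By Scheffé's lemma, the convergence therefore holds in $L^1$. Lemma 9 and dominated convergence then give $E\int_{|u|\le r}|Z_n^\pm-Z|\,du\to0$ for each $r$. Combine this with Lemma 8, part (a) and Lemma 4. □

We now turn to the estimator. Let
$$\hat s=\big((\hat\theta-\theta_n)/a_n,\ \sqrt n(\hat\gamma-\bar\gamma)\big).$$
On $G_n$, let $\Pi_n$ be the product of $Z_n(u)du/\int Z_n$ and $\mathcal N(0,\hat\Sigma)$. This is almost surely well defined, since $Z_n$ is positive near zero and is integrable by Lemma 9. Put $l_n(u,v)=l(ua_n/\hat a,v)$. Then $\hat s$ minimizes $\int l_n(s-h)\Pi_n(dh)$ over a set containing $\{|s|\le R/2\}$.

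*Moments.* On $G_n$ we have $a_n/\hat a\in[1/2,2]$. By Assumption 5, there are $c_2,r_0>0$ such that, for large $H$ and $|s|\ge3H$,
$$l_n(s-h)-l_n(-h)\ge c_2\mathbf 1\{|h|\le2r_0\}\qquad\text{whenever }|h|\le H^\eta/2 .$$
Compare the actions $\hat s$ and $0$, and put $r=H^\eta/4$. Since $\hat\Sigma$ is bounded, $|\hat s|\ge3H$ implies
$$c\int_{|u|\le r_0}Z_n\le\int_{|u|>r}(1+|u|^b)Z_n+e^{-cr^2}\int_{|u|\le r}(1+|u|^b)Z_n .$$
By Lemmas 9 and 10(a) and Markov's inequality, the right side is at most $Ce^{-cr^{\kappa_n}}$, except with probability $Ce^{-cr^{\kappa_n}}$. Apply Lemma 10(b) with $\delta^p$ a suitable multiple of this bound. We obtain
$$P(G_n,\ |\hat s|\ge3H)\le C\exp(-cH^{\eta\kappa_n}).$$

Off $G_n$, use $\hat a\le\tau\le a_n(t_{(k)}+B|\bar u|)$ to get
$$|\hat s|\le CR\{1+|\bar u|+\min(t_{(k)},D/a_n)\}.$$
Chernoff's bound gives $P(t_{(k)}>r)\le e^{-cr^{\kappa_n}}$ for $Ck^{1/\kappa_n}\le r\le D/a_n$. So each moment of the right side is bounded by a power of $k$. By Lemma 8 and the Cauchy–Schwarz inequality, $G_n^c$ contributes $o(1)$ to each moment of $\hat s$. Hence $\hat s$ has bounded moments of every order.

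*Convergence.* Let $\Pi^\circ$ be the product of $Z(u)du/\int Z$ and $\mathcal N(0,\Sigma)$. By Lemma 10(c) and Assumptions 4 and 5, $\int l_n(s-h)\Pi_n(dh)$ converges in probability to $\int l(s-h)\Pi^\circ(dh)$, uniformly on compact sets. The limit is continuous. Its unique minimizer is $s^\circ=\xi-(0,S)$, a function of $N$ alone. Since $\hat s$ is tight,
$$\hat s-s^\circ\to0\quad\text{in probability}.\tag{12}$$

Let $S_n=n^{-1/2}\sum_i\psi_n(x_i,y_i)$, and let $\phi(x,t)\ge0$ be measurable and zero for $t>M$. The Cauchy–Schwarz inequality and uniform integrability give
$$E\big|(e^{-\phi}-1)(e^{\mathrm iv'\psi_n/\sqrt n}-1)\big|\le|v|\,n^{-1/2}P(t_1\le M)^{1/2}\big(E|\psi_n|^2\mathbf 1\{t_1\le M\}\big)^{1/2}=o(1/n).$$
Expanding the expectation for one observation and taking its $n$th power,
$$E\exp\Big\{-\sum_i\phi(x_i,t_i)+\mathrm iv'S_n\Big\}\to E\exp\Big\{-\sum_N\phi\Big\}\,e^{-v'\Sigma v/2}.$$
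The variables $\exp(-\sum_N\phi)$ span a dense subspace of the integrable functions of $N$. By the coupling, therefore, $(s^\circ,S_n)\rightsquigarrow(s^\circ,S)$, with $S$ independent of $N$. Thus
$$\xi_n=\hat s+(0,\sqrt n(\bar\gamma-\gamma_n))\rightsquigarrow\xi .$$
The moment bounds make $l(\xi_n)$ uniformly integrable. This proves (a).

*Coverage.* By Lemma 10(c), $\Pi_n(w'u\le0)$ tends in probability to $U=\Pi(w'u\le0)$. The law of $w'u$ under $\Pi$ is continuous. So Lemma 5(a), with $\Phi=\mathbf 1\{U\le\alpha\}$, shows that $U$ is uniform on $(0,1)$. On $G_n$, the event in (b) lies between $\{\Pi_n(w'u\le0)<\alpha\}$ and $\{\Pi_n(w'u\le0)\le\alpha\}$. This proves (b). □

**PROOF of Theorem 3:** Here $a_n=n^{-1/\kappa}$, $z=1$, and $\xi$ is the mean of $\Pi$. We show that an efficient estimator must track $\xi$, and that small perturbations of $f$ move $\xi$ arbitrarily far.

*Step 1.* Fix $f\in\mathcal F_0$, and compute $\hat\theta$ with $k=\lceil\log n\rceil$. Let $\theta^*$ be the posterior mean for known $f$ and the uniform prior on $[-Ha_n,Ha_n]$. The average risk of any estimator equals that of $\theta^*$ plus its average mean squared distance from $\theta^*$.

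Both $\tilde\theta_n$ and $\hat\theta$ have normalized average risk at most $\rho+o(1)$, by hypothesis and by Theorem 2. Theorem 1 therefore gives
$$\lim_{H\to\infty}\limsup_n\ \operatorname{avg}_HE(\tilde\theta_n-\hat\theta)^2/a_n^2=0 .$$
Letting $H$ grow slowly with $n$, we find $\theta_n\to0$ along which $(\tilde\theta_n-\hat\theta)/a_n\to0$ in probability. By (12), $(\tilde\theta_n-\theta_n)/a_n-\xi\to0$ in probability under the coupling.

*Step 2.* Choose a $C^1$ function $\chi$ supported in $[1,2]$, with
$$|\chi|\le\tfrac12,\qquad\int\chi(s)s^{\kappa-1}ds=0,\qquad\int\chi(s)s^{\kappa-2}ds>0 .$$
For $K\ge1$ put $b_K=K^{-(\kappa-1)/2}$ and
$$f^{n,K}(t)=f(t)\{1+b_K\chi(t/(Ka_n))\}.$$
For large $n$ this density belongs to $\mathcal F_0$.

Its sample likelihood ratio against $f$ is $\prod_i\{1+b_K\chi(t_i/K)\}$. With probability tending to one, this equals the same product over $N$. That product is the density of the Poisson law $Q_K$ with intensity $\{1+b_K\chi(t/K)\}\kappa t^{\kappa-1}$. By Step 1 and Fatou's lemma, for each $r>0$,
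$$\liminf_nP_{\theta_n,f^{n,K}}\big(\tilde\theta_n-\theta_n<-ra_n\big)\ge Q_K(\xi<-r).\tag{13}$$

*Step 3.* Since $\kappa>1$, $\log Z$ is concave. A supergradient at $u=-r-1$ is
$$Y=\lim_M\Big\{\kappa M^{\kappa-1}-(\kappa-1)\sum_{t_j\le M}\frac1{t_j+r+1}\Big\}.$$
Since $1<\kappa<2$, $Y$ has finite mean and variance under the unperturbed law. Under $Q_K$ its variance at most doubles, and its mean changes by
$$-\kappa(\kappa-1)K^{(\kappa-1)/2}\int\frac{\chi(s)s^{\kappa-1}}{s+(r+1)/K}\,ds\longrightarrow-\infty\qquad(K\to\infty).$$
When $Y<-1$, concavity implies that the posterior law of $u+r+1$, given that it is positive, is stochastically smaller than an exponential with rate $|Y|$. Then $\xi\le-r-1+1/|Y|<-r$. Hence $Q_K(\xi<-r)\to1$.

*Step 4.* Start from any $f_0\in\mathcal F_0$ and $n_0=1$. Given $f_{j-1}$, use (13) and Step 3 to choose $K_j\ge j$, then $n_j>n_{j-1}$ and $|\theta_{n_j}|\le1/j$, such that $f_j=f_{j-1}^{\,n_j,K_j}$ satisfies
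$$P_{\theta_{n_j},f_j}\big(\tilde\theta_{n_j}-\theta_{n_j}<-ja_{n_j}\big)>3/4 .$$
Take $n_j$ large enough that the new perturbation lies below all earlier ones, in the region where $f_{j-1}=\kappa t^{\kappa-1}$, and that $n_{j-1}(2K_ja_{n_j})^\kappa\le2^{-j-2}$.

The pointwise limit $f$ is a positive $C^1$ density. We have $f(t)/(\kappa t^{\kappa-1})\to1$, because $b_{K_j}\to0$. Also $tf'(t)/f(t)$ is bounded near zero, which gives (4). So $f\in\mathcal F$.

At sample size $n_j$, the total variation distance between the laws under $f$ and $f_j$ is at most
$$n_j\sum_{i>j}(2K_ia_{n_i})^\kappa\le1/4 .$$
The normalized risk at $(\theta_{n_j},f)$ is therefore at least $j^2/2$. □
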